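# The number of measurements needed for robust nondegeneracy in sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares minimization over vectors with at most $s$ non-zero entries, with data $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Lämmel and Shikhman proved that, for an open and dense set of data, all M-stationary points are nondegenerate, or equivalently strongly stable. We ask how far data with unit columns and $\|b\|_2\le1$ can be from the complement of this set. For restricted isometries and polynomially many columns, the answer changes abruptly at
$$m^*=\min\{n,\ s^{3/2}+\sqrt{ns},\ s^2\}$$
measurements. If $n$ is large and $m\ge m^*\ln^{40}n$, we construct a restricted isometry $A$ and a vector $b$ whose distance has the largest possible order $s^{-1/2}$. If $s$ is large and $m\le s^{-\varepsilon}m^*$, the distance is at most $s^{-(\ln\ln s)/20}$ for every $b$ and every matrix whose $s$-sparse eigenvalues are at most $s^{\varepsilon/1000}$. Consequently, there are balls of constant radius in the data space in which all data are superpolynomially close to degeneracy.

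## 1 Introduction

A basic task in compressed sensing is to explain a measurement vector $b\in\mathbb R^m$ by few columns of a sensing matrix $A\in\mathbb R^{m\times n}$. Following Beck and Eldar (2013), we write it as
$$\mathrm{SR}(A,b):\quad \min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|_2^2\quad\text{s.t.}\quad\|x\|_0\le s,$$
where $\|x\|_0$ is the number of non-zero entries of $x$.

**Assumption 1.** It holds $1\le s\le m$ and $s<n$.

Lämmel and Shikhman (2020) based a critical point theory for SR on the M-stationary points of Burdakov et al. (2016). Their Theorem 2 says that the set $\mathcal D$ of data all of whose M-stationary points are nondegenerate is open and dense. Their Theorem 3 identifies nondegeneracy with strong stability in the sense of Kojima (1980). Thus, data in $\mathcal D$ tolerate some perturbation before any M-stationary point becomes unstable. Related genericity theorems appear in Lämmel and Shikhman (2019) and Shikhman and Lämmel (2021) for nonlinear problems, and in Nikolova (2013) for $\ell_0$-regularized least squares. These results are qualitative, and we are not aware of a quantitative version for SR.

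The size of the tolerated perturbation is a distance to ill-posedness in the spirit of Renegar (1994). In statistics, Uhler et al. (2013) showed that Gaussian graphical models with an almost vanishing partial correlation can fill a large part of the parameter space. That is a statement on typical parameters. Our question concerns the best ones: can any choice of the data keep a polynomial distance from degeneracy, and how many measurements does this take?

Let $\rho(A,b)$ be the distance from $(A,b)$ to the complement of $\mathcal D$. We call the data *normalized* if $A$ has unit columns and $\|b\|_2\le1$. For such data we always have $\rho(A,b)\le s^{-1/2}$. We put
$$m^*(n,s)=\min\{n,\ s^{3/2}+\sqrt{ns},\ s^2\}.$$
Our results are the following.

(i) If $n$ is large and $m\ge m^*(n,s)\ln^{40}n$, there are normalized data with restricted isometry constant at most $1/8$ and $\rho(A,b)\ge s^{-1/2}/100$, see Theorem 1. In particular, the familiar barrier of $s^2$ measurements can be passed when $n$ is polynomially smaller than $s^3$.

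(ii) If $s$ is large and $m\le s^{-\varepsilon}m^*(n,s)$, then $\rho(A,b)\le s^{-(\ln\ln s)/20}$ for *all* normalized data whose $s$-sparse eigenvalues are at most $s^{\varepsilon/1000}$, see Theorem 2. Degeneracy is reached by perturbing $b$ alone. For restricted isometries with polynomially many columns, (i) and (ii) determine the exponent of the threshold, see Corollary 1.

(iii) The density of $\mathcal D$ admits no polynomial rate. Around a restricted isometry with a number of rows as in (ii), no perturbation of $A$ of norm at most $1/2$, combined with any $b$ in the unit ball, has an inverse polynomial distance to degeneracy, see Corollary 2.

Several of our tools have earlier sources. The regimes of $m^*$ parallel those of the second eigenvalue of dense regular graphs, found by Balla (2021) and Räty et al. (2023). Our second and third moment inequalities are of the classical type going back to Welch (1974) and the Schur product theorem. The vectors in Section 4 interpolate between small Kasami codes and the two-weight codes of elliptic quadrics, see Calderbank and Kantor (1986) for the latter. The positivity exploited there resembles the positive cone condition of Efron et al. (2004). Lemma 2 is a sparse variant of the random paving of Bourgain and Tzafriri (1987) and Tropp (2008). Its proof uses flat vectors as in Bilu and Linial (2006), together with Maurey's empirical method. The relation $m\approx s^{3/2}$ also occurs, for a different question, in the explicit restricted isometries of Kümmerle and Mixon (2026). The main new step is the procedure of Section 6. It drives one entry of the gradient superpolynomially close to zero for arbitrary, non-random data.

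Section 2 introduces the radius of stability, and Section 3 contains the thinning lemma used for both bounds. Stable data are constructed in Section 4. Sections 5 and 6 prove the instability result. The consequences are collected in Section 7.

The columns of $A$ are denoted by $a_j$, and $A_S$ consists of those with $j\in S$. The orthogonal projection onto their span is $P_S$. For a matrix $E$, the submatrix with rows in $X$ and columns in $Y$ is $E_{XY}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|E\|_\infty$ for the largest absolute row sum. The all-ones vector and matrix are $\mathbf 1$ and $J$. Finally,
$$\kappa_s(A)=\max_{|S|\le s}\|A_S\|^2,\qquad \delta_s(A)=\max_{|S|\le s}\|A_S^TA_S-I\|$$
are the largest $s$-sparse eigenvalue and the restricted isometry constant.

## 2 Radius of stability

We recall the notions of Lämmel and Shikhman (2020). A feasible point $x$ with support $S$ is *M-stationary* if $A_S^T(Ax-b)=0$. It is *nondegenerate* if the following two conditions hold.

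- ND1: if $|S|<s$, then $a_i^T(Ax-b)\ne0$ for all $i\notin S$.
- ND2: the columns of $A_S$ are linearly independent.

**Definition 1 (Radius of stability).** We equip the data space with the norm $\max\{\|A\|,\|b\|\}$ and set
$$\rho(A,b)=\operatorname{dist}\big((A,b),\mathcal D^c\big),\qquad \rho_A(b)=\inf\{\|\tilde b-b\| \mid (A,\tilde b)\notin\mathcal D\}.$$

Clearly, $\rho(A,b)\le\rho_A(b)$. Both quantities are governed by the residual correlations
$$\phi_i(S)=a_i^T(I-P_S)b .$$

**Lemma 1 (Residual correlations).** We have $(A,b)\in\mathcal D$ if and only if $\phi_i(S)\neq0$ for all $|S|<s$ and $i\notin S$. In this case, for all such $S$ and $i$,
$$\rho_A(b)\le\frac{|\phi_i(S)|}{\|(I-P_S)a_i\|}.\tag{1}$$
In particular, $\rho_A(b)\le\|b\|/\sqrt s$ for all data.

**Proof:** Let $\phi_i(S)=0$. A vector $x$ supported in $S$ with $Ax=P_Sb$ is M-stationary and violates ND1 at the index $i$.

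Conversely, let all $\phi_i(S)$ be non-zero. Then $a_i$ is not in the span of $A_S$. Hence, any $s$ columns are independent, and ND2 holds. An M-stationary point with support $S$ satisfies $Ax=P_Sb$, so the numbers in ND1 are $-\phi_i(S)$.

For (1), we subtract from $b$ its component along $(I-P_S)a_i$. The last claim follows from (1) and Bessel's inequality for the Gram–Schmidt vectors of $a_1,\dots,a_s$. □

Lemma 1 also shows that $\rho_A(b)$ is positively homogeneous in $b$, and invariant under multiplying columns by non-zero scalars.

## 3 Thinning

A bound on the sparse eigenvalues can be turned into a small isometry constant by discarding columns.

**Lemma 2 (Thinning).** Let $n$ exceed a suitable absolute constant, and let $\kappa\ge1$ and $0<\delta<1$. Let $E$ be a symmetric $n\times n$ matrix with zero diagonal such that $\|E_{XY}\|\le\kappa$ whenever $|X|,|Y|\le s$. Put $\Delta=\kappa\ln n/\delta$. Then there is an index set $V$ with $|V|\ge n\Delta^{-18}$ such that
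$$\|E_{SS}\|\le\delta\quad\text{for all }S\subset V\text{ with }|S|\le s\Delta^{-18}.$$

**Proof:** We may assume $n,s\ge\Delta^{18}$, since otherwise the claim is trivial. Note that $\Delta\geq\ln n$ is large. Put $\alpha=\Delta^{-5}$. Every row has at most $\kappa^2/\alpha^2$ entries of modulus above $\alpha$. Hence, a greedy choice gives a set $V_1$ of size at least $n\Delta^{-12}$ on which $|E_{ij}|\le\alpha$. Let $V$ contain each element of $V_1$ independently with probability $\alpha$. With probability at least $0.9$ we have $|V|\ge n\Delta^{-18}$.

The $s$ largest entries of a row have sum of squares at most $\kappa^2$, and each further square is at most $\kappa^2/s$. We apply the Chernoff bound to the $s$ largest entries. With probability at least $1-n2^{-6/\alpha}\geq0.9$ it gives
$$\sum_{j\in Y}E_{ij}^2\le7\alpha\kappa^2\quad\text{for all }i\in V_1,\ Y\subset V,\ |Y|\le\alpha s.\tag{2}$$

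Suppose that (2) holds, but $\|E_{SS}\|>\delta$ for some $S\subset V$ with $|S|\le s\Delta^{-18}$. Call a vector *flat* if its entries lie in $\{0,\pm1\}$. Sorting the entries by modulus and summing by parts, we can write any unit vector as a nonnegative combination of normalized flat vectors with total weight at most $\sqrt{1+\ln n}$. Therefore, the maximum $\delta^*$ of $y^TEx/(\|x\|\|y\|)$ over non-zero flat vectors supported in $S$ is at least $\kappa/(2\Delta)$.

Let $x,y$ be maximizers with supports $X,Y$. By symmetry, we may assume $k=|X|\le l=|Y|$. Deleting one entry of $y$ and using maximality, we obtain
$$|(Ex)_j|\ge\delta^*\sqrt k\,(\sqrt l-\sqrt{l-1})\ge2h\quad\text{for }j\in Y,\qquad h=\frac{\kappa}{8\Delta}\sqrt{k/l}.$$
Form $x'$ by keeping each entry of $x$ independently with probability $\Delta^{-2}$ and multiplying it by $\Delta^2$. By (2),
$$\mathbb E\sum_{j\in Y}(E(x-x'))_j^2\le7\alpha\kappa^2k\Delta^2=448\,h^2l/\Delta .$$
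By Markov's inequality, there is an outcome $x'$ with at most $3k\Delta^{-2}$ non-zero entries for which this sum is at most $h^2l/2$. So at least $l/2$ elements of $V$ belong to
$$Z=\{j\in V_1\mid |(Ex')_j|\ge h\}.$$
Any subset of $Z$ with at most $s$ elements has size at most $\kappa^2\|x'\|^2/h^2\le192\Delta^4l<s$. Hence, $|Z|\le192\Delta^4l$.

The set $Z$ is determined by $k$, $l$ and the signed support of $x'$. For given $l$ there are at most $l(2n+1)^{3l/\Delta^2}\le e^{2l}$ possibilities. A fixed set of size at most $192\Delta^4l$ meets $V$ in at least $l/2$ elements with probability at most $(384e/\Delta)^{l/2}\le e^{-5l}$. Since $\sum_{l\geq1}e^{-3l}<0.1$, some outcome $V$ has all required properties. □

## 4 Stable data

Our construction needs only a one-sided bound on inner products.

**Definition 2 ($s$-code).** A matrix $U$ with unit columns $u_1,\dots,u_n$ is an *$s$-code* if $\delta_s(U)\le1/16$ and $u_i^Tu_j\le1/(16s)$ for all $i\neq j$.

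**Lemma 3 (Codes and stability).** If an $s$-code with $n$ columns and $m-1$ rows exists, then there are normalized data with $\delta_s(A)\le1/8$ and $\rho(A,b)\ge1/(100\sqrt s)$.

**Proof:** Put $\tau=1/(16s)$, $a_j=(\sqrt\tau,\sqrt{1-\tau}\,u_j)$ and $b=(1,0,\dots,0)$. Let $1\le|S|\le s$, $G=A_S^TA_S$ and $F=U_S^TU_S-I$. Then
$$G-I=\tau(J-I)+(1-\tau)F$$
has norm at most $1/8$. Moreover,
$$G=I-B+2\tau J,\qquad B=2\tau I+\tau(J-I)-(1-\tau)F .$$
The matrix $B$ has nonnegative entries and norm at most $1/4$. By the Neumann series, $z=(I-B)^{-1}\mathbf 1$ satisfies $z\ge\mathbf 1$ and $\mathbf 1^Tz\le4s/3$. Since $Gz=(1+2\tau\mathbf 1^Tz)\mathbf 1$, the least squares coefficients on $S$ are
$$x=G^{-1}A_S^Tb=\frac{\sqrt\tau\,z}{1+2\tau\mathbf 1^Tz}\ \ge\ \frac{1}{5\sqrt s}\,\mathbf 1.$$

Now perturb the data by at most $r=1/(100\sqrt s)$. Both $G$ and $A_S^Tb$ change by at most $3r$. The perturbed Gram matrix has an inverse of norm at most $2$, and $\|x\|\le1.1$. Hence, $x$ changes by at most $13r$ and stays positive.

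The coefficient of $a_i$ in the least squares solution on $S\cup\{i\}$ equals $\phi_i(S)/\|(I-P_S)a_i\|^2$. So the perturbed data belong to $\mathcal D$ by Lemma 1. □

**Lemma 4 (Existence of codes).** Let $n$ be large and $s^2\le n\le s^3$. Then there is an $s$-code with $n$ columns and at most $16\sqrt{ns}\,\ln^{38}n$ rows.

**Proof:** Let $2\le r\le q$ be powers of two. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and let $Z$ be an additive subgroup of $\mathbb F_q$ of order $r$. For $x\in\mathbb F_{q^2}$ write $\bar x=x^q$.

We index the rows by $(x,z)\in\mathbb F_{q^2}\times(Z\setminus\{0\})$, so that their number is $d=q^2(r-1)$. The $q^3r$ columns are indexed by triples $(\xi,\psi,v)$, where $\xi\in\mathbb F_{q^2}$, $v\in\mathbb F_q$, and $\psi$ is a character of $Z$. The entries are
$$d^{-1/2}\,\psi(z)\,\chi\big(\bar\xi x+\xi\bar x+vx\bar x/z\big)\in\{\pm d^{-1/2}\}.$$
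The inner product of two distinct columns is the average of $\psi(z)\chi(\bar\xi x+\xi\bar x+vx\bar x/z)$ over all rows, for some nontrivial triple.

If $v=0$, this average is $0$ for $\xi\ne0$, and $-1/(r-1)$ for $\xi=0$. If $v\neq0$, we complete the square in $x$. The map $x\mapsto x\bar x$ takes every non-zero value of $\mathbb F_q$ exactly $q+1$ times, so $\sum_x\chi(wx\bar x)=-q$ for $w\ne0$. The average therefore equals
$$-\frac1{q(r-1)}\sum_{z\in Z\setminus\{0\}}\psi(z)\chi(z\xi\bar\xi/v)\ \in\ \Big\{-\frac1q,\ \frac1{q(r-1)}\Big\}.$$
Thus, all inner products are at most $\beta=1/(q(r-1))$.

Let $E$ be the Gram matrix minus the identity, and let $|S|\le2/\beta$. The matrix $B=\beta(J-I)-E_{SS}$ has nonnegative entries. Since $I+E_{SS}$ is positive semidefinite, the largest eigenvalue of $B$ is at most $1+\beta|S|\le3$. The Perron–Frobenius theorem gives $\|B\|\le3$, whence $\|E_{SS}\|\le5$. So Lemma 2 applies to $E$ with sparsity $1/\beta$, $\kappa=5$ and $\delta=1/16$.

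Put $W=\ln^{19}n$ and choose
$$W\sqrt{n/s}\le q<2W\sqrt{n/s},\qquad 2\sqrt{s^3/n}\le r<4\sqrt{s^3/n}.$$
Then $2\le r\le q$, $1/\beta\ge Ws$, and $2W^3n\le q^3r\le32W^3n$. Lemma 2 loses the factor $(80\ln(q^3r))^{18}\le W$. It therefore leaves $n$ columns which form an $s$-code. Finally, $d\le16W^2\sqrt{ns}$. □

**Theorem 1 (Stability above the threshold).** Let $n$ exceed a suitable absolute constant, and let $m\ge m^*(n,s)\ln^{40}n$. Then there are normalized data with
$$\delta_s(A)\le\frac18\qquad\text{and}\qquad\rho(A,b)\ge\frac1{100\sqrt s}.$$

**Proof:** Zero rows can be appended to a code. By Lemma 3 it thus suffices to find an $s$-code with $n$ columns and at most $m-1$ rows.

If $m^*=n$, we take the identity matrix. If $m^*=s^2$, we take normalized random sign vectors of dimension $\lceil2000s^2\ln n\rceil$. By Hoeffding's inequality, with positive probability all their inner products have modulus at most $1/(16s)$. Gershgorin's theorem then bounds $\delta_s$.

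In the remaining case we have $n\le s^3$. We apply Lemma 4 with $\max\{n,s^2\}\le n^2$ in place of $n$, and delete the surplus columns. □

## 5 Correlations

We turn to data with too few measurements. The proof of Theorem 2 will reduce them to the following situation, in which $b$ is no longer normalized.

**Assumption 2.** The number $0<\eta\le1/1000$ is fixed, $t$ is a large integer, and $\theta=t^{-\eta}$. The unit columns $a_j\in\mathbb R^m$ are indexed by a set $V$ with $|V|\le t^4$. With $E=A^TA-I$ and $c=A^Tb$ it holds:

(a) $\|E_{SS}\|\le\theta$ for all $|S|\le2t$;

(b) $1\le c_j\le2$ for all $j\in V$;

(c) $m\le\theta^{100}m^*(|V|,t)$.

We put $R=\theta^{-10}$ and $\Lambda=\ln^3t$. The notation $X\lesssim Y$ means $X\le t^{o(1)}Y$, where the $o(1)$ depends only on $\eta$ and $t$. We write $\tilde O(Y)$ for a number of modulus $\lesssim Y$.

Conditions (a) and (c) imply $m\ge2t$. Splitting $X\subset V$ into parts of size at most $t$, we get
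$$\|A_X\|^2\le2\lceil|X|/t\rceil,\qquad\sum_{g\in X}E_{jg}^2\le\theta^2\lceil|X|/t\rceil.\tag{3}$$
Hence, for every $y\in\mathbb R^m$, fewer than $t$ indices $j$ satisfy $|a_j^Ty|>\sqrt{2/t}\,\|y\|$. Also, if a random index $u$ takes each value with probability at most $1/t$, then
$$\mathbb E(a_u^Ty)^2\le2\|y\|^2/t.\tag{4}$$

The next lemma is the only place where the form of $m^*$ matters. It provides a graph of correlations of comparable size. It also provides, at each vertex, many *positive* correlations, which the codes of Section 4 lack.

**Lemma 5 (Correlation graph).** After replacing $V$ by a subset, there exist a sign $\sigma$, an exponent $\nu\in\{2+6\eta,3\}$, and positive numbers $\lambda,D,M$ with
$$R/t\le\lambda\le t^{-1/2},\qquad D\lambda^2\ge R,\qquad M\ge D\lambda,\tag{5}$$
as well as a nonempty graph $\Gamma$ on a subset of $V$ and sets $H_v\subset V$ for its vertices $v$, such that:

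(i) all degrees in $\Gamma$ are at least $D$, and $\lambda\le\sigma E_{uv}\le2\lambda$ on its edges;

(ii) $\sum_{g\in V}|E_{jg}|^\nu\le\Lambda D\lambda^\nu$ for all $j\in V$;

(iii) $|H_v|\le\Lambda Mt/R$, and for all $j\in V$,
$$\sum_{g\in H_v}E_{vg}\ge M/\Lambda,\qquad\sum_{g\in H_v}|E_{jg}|\le\Lambda M.$$
Moreover, $E_{vg}>0$ for all $g\in H_v$.

**Proof:** For $W\subset V$ put $M_\nu(W)=\max_{j\in W}\sum_{g\in W}|E_{jg}|^\nu$. The Gram matrix on $W$ has trace $|W|$ and rank at most $m$. So its squared entries sum to at least $|W|^2/m$. Together with the power mean inequality, this gives
$$M_\nu(W)\ge|W|(2m)^{-\nu/2}\quad\text{for }\nu\ge2,\ |W|\ge2m.\tag{6}$$
In particular, $t^{-3}\le M_\nu(W)\le t^4$ for $\nu\in\{1,2+6\eta,3\}$ and $|W|\ge 2m$.

*Regularization.* Suppose that some $W\subset V$ with $|W|\ge|V|/8$ has $M_\nu(W)<M_\nu(V)/\ln t$ for one of these three exponents. Then we replace $V$ by $W$ and repeat. This happens $O(\ln t/\ln\ln t)$ times, so $V$ shrinks by a factor $t^{o(1)}$.

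For the final set we write $n=|V|$ and $M_\nu=M_\nu(V)$. It satisfies $m\le\theta^{99}m^*(n,t)$. For the three exponents and every $W\subset V$, we also have:
$$\text{fewer than $n/8$ indices $j\in W$ satisfy }\sum_{g\in W}|E_{jg}|^\nu<M_\nu/\ln t.\tag{7}$$

*Extraction of the graph.* Suppose that, for some $\nu\in\{2+6\eta,3\}$, some sign $\sigma$ and some $W\subset V$,
$$M_\nu\ge R^2,\qquad\sum_{i,j\in W}\max\{\sigma E_{ij},0\}^\nu\ge\frac{nM_\nu}{20\ln t}.\tag{8}$$
The entries below $\lambda_0=(M_\nu/(40n\ln t))^{1/\nu}$ contribute at most half of the last bound. By (6) and $m\le\theta^{99}t^2$, we have $\lambda_0\ge R/t$. Hence, one range $[\lambda,2\lambda)$ with $\lambda\geq\lambda_0$ contributes at least $nM_\nu/(80\ln^2t)$.

The corresponding graph on $W$ has at least $nD$ edges, where $D=M_\nu/(\Lambda\lambda^\nu)$. Thus, it has a subgraph $\Gamma$ of minimum degree at least $D$. This gives (i), (ii) and $D\lambda^2\ge D\lambda^\nu\ge R$. If $\lambda$ exceeded $t^{-1/2}$, then (3) would give $D<t$ and $D\lambda^2\le\theta^2$, a contradiction.

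It remains to verify (8) and to choose $M$ and $H_v$.

*Case 1: $M_3\ge R^2$.* The Schur product theorem gives $\sum_{i,j}E_{ij}^3\ge-n$. Together with (7), this yields (8) for $\nu=3$, $\sigma=1$ and $W=V$. Let $H_v$ be the neighborhood of $v$ in $\Gamma$, and let $M=D\lambda$. By (ii), $|H_v|\le\Lambda D\le\Lambda Mt/R$. Hölder's inequality gives
$$\sum_{g\in H_v}|E_{jg}|\le(\Lambda D)^{2/3}(\Lambda D\lambda^3)^{1/3}=\Lambda M.$$

*Case 2: $M_3<R^2$.* We claim that
$$M_1\ge R^2n/t.\tag{9}$$
We know that $m\le2\theta^{99}\sqrt{nt}$ or $m\le2\theta^{99}t^{3/2}$. In the first case, (9) follows from $M_1\ge M_2^2/M_3$ and (6). In the second case we use (3). The $t$ largest entries of a row have sum of squares at most $1$, and all others have modulus at most $t^{-1/2}$. So $M_1\ge(M_2-1)\sqrt t\ge n\sqrt t/(4m)$, which gives (9) again.

By (3), the vector $y=\sum_{g\in V}a_g$ has norm at most $2n/\sqrt t$. Let $W$ consist of all $v$ with
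$$|a_v^Ty|\le3n/t\qquad\text{and}\qquad\sum_{g\in V}|E_{vg}|\ge M_1/\ln t.$$
By (7), $|W|\ge7n/8-t\ge3n/4$. For $v\in W$ put $H_v=\{g\mid E_{vg}>0\}$, and let $M=M_1$. By (9), we have $|H_v|\le n\le Mt/R$ and
$$\sum_{g\in H_v}E_{vg}\ge\tfrac12\big(M_1/\ln t-3n/t-1\big)\ge M/\Lambda .$$
The remaining bound in (iii) holds by the definition of $M_1$.

Finally, let $\nu=2+6\eta$. By (6), $M_\nu\ge t^{-6\eta}n/(2m)\ge R^2$. By (7), one of the two signs satisfies (8) on $W$. The resulting graph has $D\lambda\le M_1=M$. □

We fix these objects and denote the neighborhood of $v$ in $\Gamma$ by $N(v)$. From (5) and (ii) we obtain
$$Rt\le D\le|N(v)|\le\Lambda D,\qquad M\ge D\lambda\ge R\sqrt t,\qquad M\lambda\ge R.$$
Let $j\in V$, and let $u$ be a random index taking each value with probability at most $1/D$. Then
$$\mathbb E\,E_{ju}^2\le\Lambda\lambda^2,\qquad\sum_{g\in H_v}E_{jg}^2\le2\Lambda M\lambda.\tag{10}$$
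The first bound follows from (ii) and Jensen's inequality. The second follows from (ii), (iii) and $x^2\le\lambda|x|+\lambda^{2-\nu}|x|^\nu$.

## 6 Instability

Adding a column $h$ to $S$ changes $\phi_u(S)$ by about $-E_{uh}\phi_h(S)$. Thus, the neighbors of $u$ in $\Gamma$ allow corrections of size about $\lambda$. If their own residual correlations have been made small beforehand, they allow much finer corrections. We iterate this along a tree. The difficulty is that every added column also disturbs all other nodes.

Put
$$L=\lfloor\tfrac12\ln\ln t\rfloor,\qquad\omega=t^{-1/8},\qquad\gamma_k=(3/4)^k\sqrt\theta\quad(k\ge0).$$
The number $\gamma_k$ will be the accuracy in round $k$.

We define rooted trees $T_L\subset T_{L-1}\subset\dots\subset T_0$, starting with the root $T_L=\{o\}$. Given $T_\ell$ with $\ell\ge1$, let $B_\ell=\lceil\Lambda^2|T_\ell|^4\rceil$. We say that round $k$ belongs to *phase* $\ell$ if
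$$\lambda\omega^\ell<\gamma_k\le\lambda\omega^{\ell-1}\quad(\ell\ge2),\qquad\lambda\omega<\gamma_k\le\lambda B_1/4\quad(\ell=1).$$
The tree $T_{\ell-1}$ arises from $T_\ell$ by attaching a *block* $Q(v,k)$ of $B_\ell$ new children to every $v\in T_\ell$, for every round $k$ of phase $\ell$. The rounds with $\gamma_k>\lambda B_1/4$ form phase $0$.

Each phase has $O(\ln t)$ rounds, so $|T_{\ell-1}|\le\Lambda^3|T_\ell|^5$. Hence, $\ln|T_0|\le5^L\ln\Lambda=o(\ln t)$. In particular, $|T_0|\lesssim1$ and $B_\ell\lesssim1$.

**Lemma 6 (Embedding of the tree).** The nodes of $T_0$ can be identified with distinct vertices of $\Gamma$ so that tree edges are edges of $\Gamma$ and the following holds for all $u,u',v\in T_0$:
$$|E_{uu'}|\lesssim\lambda,\qquad\Big|\sum_{g\in H_v}E_{ug}E_{u'g}\Big|\lesssim\frac{M\lambda}R\qquad(u\ne u'),\tag{11}$$
$$\Big|\sum_{g\in H_v}E_{ug}c_g\Big|\lesssim\frac MR,\qquad\Big|\sum_{h\in N(v)}E_{uh}c_h\Big|\lesssim\frac{D\lambda}R\qquad(u\neq v).\tag{12}$$
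Moreover, for every round $k$ of a phase $\ell\ge1$ and all distinct $u,v\in T_\ell$,
$$\Big|\sum_{h\in Q(v,k)}E_{uh}\Big|\le\frac{B_\ell\lambda}{8|T_\ell|}.\tag{13}$$

**Proof:** We map the root to a vertex chosen with probability proportional to its degree. Each child is mapped, independently, to a uniformly random neighbor of the image of its parent. By reversibility of the random walk, the resulting law does not depend on the choice of the root.

Consider any subtree with at least two nodes. Conditionally on its other nodes, each of its leaves takes any given value with probability at most $1/D$. Thus, the images are distinct with probability $1-o(1)$, and $\mathbb E\,E_{uu'}^2\le\Lambda\lambda^2$ by (10).

For (12) we condition on $v$ and apply (4) to $u$. By (3),
$$\Big\|\sum_{g\in H_v}c_ga_g\Big\|\lesssim\frac{M\sqrt t}R,\qquad\Big\|\sum_{h\in N(v)}c_ha_h\Big\|\lesssim\frac D{\sqrt t}.$$
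So the two sums in (12) have root mean squares $\lesssim M/R$ and $\lesssim D/t\le D\lambda/R$. Replacing $a_u^Ta_g$ by $E_{ug}$ changes them by at most $2$, which is harmless.

For the sum in (11), consider the smallest subtree containing $u,u',v$. It has a leaf different from $v$, and by symmetry we may assume that this leaf is $u'$. By (3) and (10), the vector $y=\sum_{g\in H_v}E_{ug}a_g$ satisfies $\|y\|^2\lesssim M^2\lambda/R$. By (4), the root mean square of $a_{u'}^Ty$ is
$$\lesssim M\sqrt{\lambda/(Rt)}\le M\lambda/R.$$
Here the diagonal term is at most $1\le M\lambda/R$. There are only $t^{o(1)}$ triples of nodes, so Markov's inequality gives (11) and (12) with probability $1-o(1)$.

Given $T_\ell$, the terms in (13) are independent and identically distributed. Their second moment is at most $\Lambda\lambda^2$ by (10). As in the proof of (12), their conditional mean has root mean square $O(1/t)=O(\lambda/R)$. Hence, the sum has second moment at most $2B_\ell\Lambda\lambda^2$.

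So (13) fails for given $u,v,k$ with probability at most $128\Lambda|T_\ell|^2/B_\ell$. The total failure probability is $O(L\ln t/\Lambda)=o(1)$. □

We assign to every node a *target* for its residual correlation. The root has target $\tau_o=0$, and
$$\tau_h=\gamma_k\Big/\sum_{h'\in Q(v,k)}|E_{vh'}|\qquad\text{for }h\in Q(v,k).$$
If $k$ belongs to phase $\ell$, then
$$\omega^\ell\lesssim\tau_h\le\frac{\gamma_k}{B_\ell\lambda}\le\frac14.\tag{14}$$
First, we use the positive correlations to bring all nodes near their targets at once.

**Lemma 7 (Initial support).** There is a set $S_0\subset V\setminus T_0$ with $|S_0|\lesssim t/R$ such that, for all distinct $u,u'\in T_0$,
$$\phi_u(S_0)=\tau_u+2\sigma\gamma_0+\tilde O(\theta),\qquad\|P_{S_0}a_u\|^2\lesssim\lambda,\qquad|a_u^TP_{S_0}a_{u'}|\lesssim\theta\lambda .$$

**Proof:** For $v\in T_0$ put $d_v=c_v-\tau_v-2\sigma\gamma_0\in[1/2,3]$. Define
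$$\pi_v=d_v\Big/\sum_{g\in H_v}E_{vg}c_g,\qquad p_g=\sum_{v\in T_0:\ g\in H_v}\pi_v\qquad(g\in V).$$
Lemma 5 and (10) give, for all $j,g\in V$,
$$p_g\lesssim\frac1M,\qquad\sum_gp_g\lesssim\frac tR,\qquad\sum_gp_g|E_{jg}|\lesssim1,\qquad\sum_gp_gE_{jg}^2\lesssim\lambda.\tag{15}$$
By (3), the vector $z=\sum_gp_gc_ga_g$ has norm $\lesssim\sqrt t/R$. Let $X$ consist of $T_0$ and of all $j$ with $|a_j^Tz|>\sqrt{2/t}\,\|z\|$. Then $|X|\le2t$. We include each $g\in V\setminus X$ in $S_0$ independently with probability $p_g$.

The omission of $X$ has little effect. Indeed, (3) and the Cauchy–Schwarz inequality give
$$\sum_{g\in X}p_g|E_{jg}|c_g\lesssim\frac{\sqrt t}M\le\frac1R,\qquad\sum_{g\in X}p_g|E_{ug}E_{u'g}|\lesssim\frac1M\le\frac\lambda R.$$
Therefore, the mean of $\sum_{g\in S_0}E_{jg}c_g$ is $\tilde O(1/R)$ for $j\notin X$. By (12), it is $d_j+\tilde O(1/R)$ for $j\in T_0$.

We apply Bernstein's inequality, using (15), $|E_{jg}|\le\theta$ and $\lambda\le\theta^2$. A union bound over the at most $t^4$ indices shows that, with probability $1-o(1)$,
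$$\sum_{g\in S_0}|E_{jg}|\lesssim1\quad(j\in V),\qquad\sum_{g\in S_0}E_{jg}c_g=\begin{cases}\tilde O(\theta),&j\notin X,\\ d_j+\tilde O(\theta),&j\in T_0.\end{cases}\tag{16}$$
By Markov's inequality, with probability $1-o(1)$ we also have $|S_0|\lesssim t/R$ and $\|E_{uS_0}\|^2\lesssim\lambda$ for all $u\in T_0$.

Next, consider $\sum_{g\in S_0}E_{ug}E_{u'g}$. By (11), its mean is $\tilde O(\lambda/R)$. We use the inequality of von Bahr and Esseen (1965): independent centered random variables satisfy $\mathbb E|\sum Y_g|^r\le2\sum\mathbb E|Y_g|^r$ for $1\le r\le2$. With $r=\nu/2$, the centered $r$-th absolute moment of our sum is at most
$$4\sum_gp_g|E_{ug}E_{u'g}|^{\nu/2}\lesssim D\lambda^\nu/M\le\lambda^{\nu-1},$$
by Lemma 5(ii). Hence, with probability $1-o(1)$ all these sums deviate from their means by $\lesssim\lambda^{1+(\nu-2)/\nu}\le\lambda^{1+2\eta}\le\theta\lambda$. Thus,
$$|E_{uS_0}E_{S_0u'}|\lesssim\theta\lambda.\tag{17}$$
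We fix an outcome with all these properties.

Let $F=E_{S_0S_0}$ and $G=I+F$. By (16), $\|F^k\|_\infty\lesssim1$ for $k\le\lceil1/\eta\rceil$. For larger $k$ we use $\|F^k\|_\infty\le\sqrt t\,\theta^k$. The Neumann series then gives $\|G^{-1}\|_\infty\lesssim1$.

By (16), all entries of $G^{-1}c_{S_0}-c_{S_0}=-G^{-1}Fc_{S_0}$ are $\tilde O(\theta)$. Using (16) once more, we obtain
$$\phi_u(S_0)=c_u-E_{uS_0}G^{-1}c_{S_0}=c_u-d_u+\tilde O(\theta).$$
Finally, $a_u^TP_{S_0}a_{u'}=E_{uS_0}G^{-1}E_{S_0u'}$ and $\|G^{-1}-I\|\le2\theta$. The other two assertions follow from this identity, the bound on $\|E_{uS_0}\|$, and (17). □

**Proposition 1 (Steering).** Under Assumption 2, there are $S\subset V$ with $|S|\le t$ and $o\in V\setminus S$ such that $|\phi_o(S)|\le t^{-L/8}$.

**Proof:** We enlarge $S_0$ in rounds. Round $k$ starts with a set $S=S_k$ and adds a disjoint set $Q$. We abbreviate $\gamma=\gamma_k$.

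The set of *controlled* nodes in round $k$ is defined by
$$C_k=\begin{cases}T_0,&\gamma>\omega^2,\\ T_1,&\lambda B_1/4<\gamma\le\omega^2,\\ T_\ell,&k\text{ in phase }\ell\ge1.\end{cases}$$
These sets decrease with $k$. Controlled nodes will never lie in $S\cup Q$. We maintain the invariant
$$\gamma_k\le\sigma\big(\phi_u(S_k)-\tau_u\big)\le3\gamma_k\qquad(u\in C_k).\tag{18}$$
It holds for $k=0$ by Lemma 7. Call $u\in C_k$ *active* if the middle term in (18) is at least $2\gamma$. We shall choose $Q$ so that the changes $\Delta_u=\phi_u(S)-\phi_u(S\cup Q)$ satisfy
$$|\Delta_u-\sigma\gamma|\le\gamma/4\quad(u\text{ active}),\qquad|\Delta_u|\le\gamma/4\quad(u\in C_k\text{ not active}).\tag{19}$$
The middle term then lands in $[3\gamma/4,9\gamma/4]$, which is (18) for $k+1$. We shall also ensure that, for all $u\in T_0\setminus(S\cup Q)$,
$$|\Delta_u|\lesssim\gamma,\qquad\|(P_{S\cup Q}-P_S)a_u\|^2\lesssim\gamma\lambda+\lambda^2,\qquad|Q|\lesssim1+\gamma/\lambda.\tag{20}$$

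*Consequences of the earlier rounds.* There are $O(L\ln t)$ rounds, and the increments of the projections are mutually orthogonal. Summing (20) over the earlier rounds, we get
$$|S|\lesssim t/R,\qquad\|(P_S-P_{S_0})a_u\|^2\lesssim\sqrt\theta\,\lambda\quad(u\in T_0\setminus S).$$
Together with Lemma 7, this yields for distinct $u,u'\in T_0\setminus S$:
$$|S|\le\theta^8t,\qquad\|P_Sa_u\|^2\le\lambda/\theta,\qquad|a_u^TP_Sa_{u'}|\le\theta^{1/4}\lambda.\tag{21}$$

Suppose that a node is controlled for the last time in round $k'$. By (18) and (20), its residual correlation stays within $\tilde O(\gamma_{k'})$ of its target until the node is added to $S$. For the blocks of phase $1$ we have $\gamma_{k'}=O(\omega^2)$. For the blocks of a phase $\ell\ge2$ we have $\gamma_{k'}=O(\lambda\omega^{\ell-1})=O(\omega^{\ell+3})$. In view of (14), the blocks of the current round satisfy
$$|\phi_h(S)-\tau_h|\le\theta\tau_h\qquad(h\in Q(v,k)).\tag{22}$$
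The earlier rounds enter the proof of (19) and (20) only through (21) and (22). These bounds contain no factors $t^{o(1)}$. Hence, the implicit factors in (20) do not grow from round to round.

Put $\tilde G=A^T(I-P_S)A$ and $\tilde c=A^T(I-P_S)b$. If $|S\cup Q|\le t$, then $\tilde G_{QQ}^{-1}$ is a principal submatrix of $(A_{S\cup Q}^TA_{S\cup Q})^{-1}$. Therefore, $\|\tilde G_{QQ}^{-1}-I\|\le2\theta$, and
$$\Delta_u=\tilde G_{uQ}\tilde G_{QQ}^{-1}\tilde c_Q,\qquad\|(P_{S\cup Q}-P_S)a_u\|^2\le2\|\tilde G_{uQ}\|^2.\tag{23}$$

*Rounds of phase $0$.* For active $v$ and for $h\in V$ put
$$\pi_v=\gamma\Big/\sum_{h'\in N(v)}|E_{vh'}|c_{h'}\le\frac{\gamma}{\lambda|N(v)|},\qquad p_h=\sum_{v\text{ active}:\ h\in N(v)}\pi_v\lesssim\frac\gamma{D\lambda}.$$
Let $Q$ contain each $h\in V\setminus(S\cup T_0)$ independently with probability $p_h$. By (10), for all $u\in T_0$,
$$\mathbb E|Q|\lesssim\gamma/\lambda,\qquad\mathbb E\|E_{uQ}\|^2\le|C_k|\Lambda\gamma\lambda.$$
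Next, we apply (4) to $P_Sa_u$ and to $P_Sb$. Using (21), $\|P_Sb\|^2\le8|S|$ and $1/t\le\theta^{10}\lambda$, we obtain
$$\mathbb E\|\tilde G_{uQ}-E_{uQ}\|^2\lesssim\theta^9\gamma\lambda,\qquad\mathbb E\|\tilde c_Q-c_Q\|^2\lesssim\theta^8\gamma/\lambda.$$
With probability $1-o(1)$, these four quantities obey the same bounds up to a factor $t^{o(1)}$, simultaneously for all $u\in T_0$. Then (23) and the Cauchy–Schwarz inequality give (20), as well as
$$\Delta_u=E_{uQ}c_Q+\tilde O(\theta\gamma).$$

By (12), the mean of $E_{uQ}c_Q$ is $\sigma\gamma+\tilde O(\gamma/R)$ for active $u$, and $\tilde O(\gamma/R)$ otherwise. Here, by (3), the omitted set $S\cup T_0$ contributes $\lesssim\gamma\sqrt t/(D\lambda)\le\gamma/R$. The variance of $E_{uQ}c_Q$ is at most $4|C_k|\Lambda\gamma\lambda$.

By Chebyshev's inequality, the probability of a deviation above $\gamma/8$ at some controlled node is at most
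$$256\,|C_k|^2\Lambda\lambda/\gamma.$$
If $C_k=T_0$, this is $o(1)$ because $\gamma>\omega^2\ge\sqrt\lambda$. If $C_k=T_1$, it is at most $1024/\Lambda$ because $\gamma>\lambda B_1/4$. So some outcome $Q$ satisfies (19) and (20).

*Rounds of a phase $\ell\ge1$.* Let $Q$ be the union of the blocks $Q(v,k)$ over all active $v$. These nodes have not been used before, and they lie outside $T_\ell$. We have $|Q|\lesssim1$.

For $u\in T_0\setminus(S\cup Q)$ and $h\in Q$, the bounds (11) and (21) give
$$|\tilde G_{uh}|\lesssim\lambda,\qquad|\tilde G_{uh}-E_{uh}|\le\theta^{1/4}\lambda.$$
Together with (14), (22) and (23), this yields (20) and
$$\Delta_u=\sum_{h\in Q}E_{uh}\tau_h+\tilde O(\theta^{1/4}\gamma).$$
Let $u\in T_\ell$. If $u$ is active, its own block contributes exactly $\sigma\gamma$ to the sum, by the choice of the targets. The targets are constant on each block. So every other block contributes at most $\gamma/(8|T_\ell|)$ in modulus, by (13) and (14). This proves (19).

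After the last round of phase $L$, the root satisfies $|\phi_o(S)|\le3\lambda\omega^L\le t^{-L/8}$. □

**Theorem 2 (Instability below the threshold).** For every $0<\varepsilon\le1$ there is $s_0$ with the following property. Let $s\ge s_0$ and $m\le s^{-\varepsilon}m^*(n,s)$. Then all normalized data with $\kappa_s(A)\le s^{\varepsilon/1000}$ satisfy
$$\rho(A,b)\le\rho_A(b)\le s^{-(\ln\ln s)/20}.$$

**Proof:** We may assume $(A,b)\in\mathcal D$. By (1), it suffices to find one small residual correlation among some of the columns. If $n>s^3$, we keep only $s^3$ columns, which does not change $m^*$.

If $|a_j^Tb|\le s^{-\ln s}$ for some $j$, then (1) with $S=\emptyset$ proves the claim. Otherwise, at least $n/(2\ln^2s)$ of the numbers $|a_j^Tb|$ lie in a common dyadic interval. We keep the corresponding columns, change their signs where necessary, and multiply $b$ by a factor of at least $1$. In this way we achieve $1\le a_j^Tb\le2$, and none of the numbers $|\phi_i(S)|$ decreases.

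Put $\eta=\varepsilon/1000$. We apply Lemma 2 to the Gram matrix of the retained columns minus the identity, with $\kappa=2s^\eta$ and $\delta=s^{-\eta}$. Here $\Delta\le s^{3\eta}$. We obtain a set $V$ with $|V|\ge ns^{-55\eta}$ which satisfies Assumption 2(a) for $t=\lceil s^{1-55\eta}\rceil$.

Since $t\ge s^{0.945}$, we have $|V|\le t^4$. The function $m^*$ is monotone, and $m^*(xn,xs)\ge x^2m^*(n,s)$ for $0<x\le1$. Therefore,
$$m^*(|V|,t)\ge s^{-110\eta}m^*(n,s)\ge s^{890\eta}m,$$
which gives Assumption 2(c).

Proposition 1 now provides $S$ and $o$ with $|S|\le t<s$. Assumption 2(a) implies $\|(I-P_S)a_o\|\ge1/2$. By (1),
$$\rho_A(b)\le2t^{-L/8}\le s^{-(\ln\ln s)/20}$$
for large $s$. □

## 7 Threshold

For polynomially many columns, Theorems 1 and 2 meet.

**Corollary 1 (Threshold exponent).** Fix $x,y>1$, and let $n=\lceil s^x\rceil$ and $m=\lceil s^y\rceil$. Let $\rho^*(s)$ be the supremum of $\rho(A,b)$ over normalized data with $\delta_s(A)\le1/2$. Put
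$$y^*(x)=\begin{cases}x,&1<x\le3/2,\\ 3/2,&3/2\le x\le2,\\ (1+x)/2,&2\le x\le3,\\ 2,&x\ge3.\end{cases}$$
If $y>y^*(x)$, then $s^{-1/2}/100\le\rho^*(s)\le s^{-1/2}$ for large $s$. If $y<y^*(x)$, then $\rho^*(s)\le s^{-(\ln\ln s)/20}$ for large $s$.

**Proof:** We have $m^*(n,s)=\Theta(s^{y^*(x)})$ and $\kappa_s(A)\le3/2$. It remains to apply Lemma 1 and Theorems 1 and 2. □

The class of data in Corollary 1 is nonempty for large $s$. Indeed, normalized random sign matrices with $Cs\ln n$ rows, for a suitable absolute constant $C$, have $\delta_s\le1/2$ with high probability, see Baraniuk et al. (2008). Thus, whenever $n\ge s^{3/2}$, polynomial stability of a restricted isometry costs at least $s^{3/2-o(1)}$ measurements, far more than the isometry property itself.

**Corollary 2 (No polynomial rate of density).** Let $0<\varepsilon\le1$, let $s$ be large in terms of $\varepsilon$, and let $m\le s^{-\varepsilon}m^*(n,s)$. Suppose that $A$ has unit columns and $\delta_s(A)\le1/2$. Then for every $\tilde A$ with $\|\tilde A-A\|\le1/2$ and every $\tilde b\in\mathbb R^m$,
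$$\rho(\tilde A,\tilde b)\le s^{-(\ln\ln s)/20}\,\|\tilde b\|.$$

**Proof:** The columns of $\tilde A$ have norm at least $1/2$. After normalizing them, the largest $s$-sparse eigenvalue is at most $4(\sqrt{3/2}+1/2)^2<12$. We apply Theorem 2, and use that $\rho_{\tilde A}(\tilde b)$ is invariant under column scaling and homogeneous in $\tilde b$. □

For example, let $n=s^2$ and $m=\lceil Cs\ln n\rceil$. Around a typical normalized sign matrix, $\mathcal D$ is open and dense, yet Corollary 2 rules out a polynomial radius of stability on a whole ball of radius $1/2$.

Two questions remain open. Theorem 2 needs a bound on the sparse eigenvalues, and we do not know whether it can be dropped. We also do not claim that the rate $s^{-(\ln\ln s)/20}$ is optimal; the best radius below the threshold may be much smaller.

## References

Balla, I. (2021). Equiangular lines via matrix projection. arXiv:2110.15842.

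Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263.

Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization*, 23:1480–1509.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495–519.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224.

Burdakov, O., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. *SIAM Journal on Optimization*, 26:397–425.

Calderbank, R. and Kantor, W. M. (1986). The geometry of two-weight codes. *Bulletin of the London Mathematical Society*, 18:97–122.

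Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *Annals of Statistics*, 32:407–499.

Kojima, M. (1980). Strongly stable stationary solutions in nonlinear programs. In Robinson, S. M., editor, *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press.

Kümmerle, C. and Mixon, D. G. (2026). Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

Lämmel, S. and Shikhman, V. (2019). On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. arXiv:1912.04087.

Lämmel, S. and Shikhman, V. (2020). Critical point theory for sparse recovery. arXiv:2002.10913.

Nikolova, M. (2013). Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. arXiv:1304.5218.

Räty, E., Sudakov, B., and Tomon, I. (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

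Renegar, J. (1994). Some perturbation theory for linear programming. *Mathematical Programming*, 65:73–91.

Shikhman, V. and Lämmel, S. (2021). Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083.

Tropp, J. A. (2008). The random paving property for uniformly bounded matrices. *Studia Mathematica*, 185:67–82.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399.
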